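# Infinite Compositions of Bregman Strongly Nonexpansive Operators and the Shape of the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite compositions and convex combinations of right Bregman strongly nonexpansive operators with a common fixed point are known to be strongly nonexpansive. We determine exactly when this remains true uniformly in the number of operators, and in the limit. We work in a reflexive Banach space with a Legendre function $f$ such that $f$ and $f^*$ are bounded, uniformly Fréchet differentiable and totally convex on bounded sets. The operators share a modulus with respect to a set $F$, and $C=\nabla f(F)$ is closed and convex. A modulus independent of the number of operators and of the weights exists for all such families if and only if $C$ is smooth. Otherwise the modulus of $N$-fold compositions of projections is $O(1/N)$. The limit operators with values in $F$ always have a common modulus if and only if $C$ is alternatively convex or smooth. Both conditions on $C$ are understood sequentially, and neither involves $f$. For quasi-Bregman firmly nonexpansive operators, under power type assumptions on $f$ and $C$, we also find the best possible exponents of these moduli.

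**2020 Mathematics Subject Classification:** 46B20, 47H05, 47H09, 47J25, 52A41.

**Key words and phrases.** Alternatively convex or smooth set, Bregman distance, Bregman strongly nonexpansive operator, infinite product, Picard iteration, resolvent, retraction.

## 1 Introduction

Strongly nonexpansive operators, introduced by Bruck and Reich [3], owe much of their usefulness to their stability under composition. Reich [13] carried this property over to Bregman distances. Martín-Márquez, Reich and Sabach [10] proved it for both left and right Bregman strongly nonexpansive operators. For the right variant they also treated convex combinations, and proved that the Picard iterates converge weakly when fixed points exist and coincide with the asymptotic fixed points.

These closure theorems concern a fixed finite number $N$ of operators. A quantitative theory, based on moduli of Bregman strong nonexpansivity, was developed by Pischke and Kohlenbach [12]. Estimates which add up the contributions of the individual factors deteriorate as $N$ grows. The loss is of order $N$ in Hilbert space [5], and the norm estimate of [2, Proposition 3.3] in $r$-uniformly convex spaces loses $N^{r-1}$. Such estimates give no information about the limit of an iteration. The classical exception is an interior point of the fixed point set, where an argument of Moreau [11] controls the whole orbit.

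In this paper we find out how far the closure theorems of [10] extend beyond a fixed finite number of operators. Our hypotheses on the Legendre function $f$ are those of [10, Proposition 3.3]. Under them, the answer depends only on the convex set $C=\nabla f(F)$, where $F$ is the set with respect to which the operators are strongly nonexpansive. There are two thresholds.

- Compositions and convex combinations of arbitrary length always retain a common modulus exactly when $C$ is *smooth* (Theorem 4.1).
- Limit operators with values in $F$ always retain a common modulus exactly when $C$ is *alternatively convex or smooth* (Theorem 5.1). The same condition, imposed at each point, characterizes the sets for which Picard limits of individual properly strongly nonexpansive operators are again strongly nonexpansive (Theorem 5.4).

For unit balls, the second condition comes from the study of the Daugavet equation [8]. In the Euclidean plane, a disc passes both tests, the lens formed by two overlapping discs passes only the second, and a square passes neither. The failures in Theorems 4.1 and 5.1 already occur for iterates of resolvents of maximal monotone mappings whose zero set is exactly $C$. To our knowledge, these characterizations are new even in Euclidean space.

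Section 2 fixes the notation and the two geometric conditions. Section 3 contains the two tools, a convex Lyapunov function and a construction of slowly turning orbits. Compositions and convex combinations are treated in Section 4, and limits in Section 5. Sharp exponents are obtained in Section 6. The last section transfers the two main theorems to left operators.

## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space and $f:X\to\mathbb R$ is a Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We also assume that $\operatorname{dom}f^*=X^*$ and that $\nabla f^*=(\nabla f)^{-1}$ is bounded on bounded sets. An example is $\|\cdot\|^r/r$, $1<r<\infty$, on a uniformly convex and uniformly smooth space. The Bregman distance is
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

We use the following standard facts without further mention.

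- The gradient $\nabla f$ is bounded and uniformly continuous on bounded sets [14, Proposition 2.1].
- If $\{y_n\}$ is bounded, then $D_f(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$ (*cf.* [4, Lemma 2.1.2]).
- If $\{y_n\}$ and $\{D_f(x_n,y_n)\}$ are bounded, then so is $\{x_n\}$, because $f$ is supercoercive.

Fix a nonempty, closed and convex set $C\subset X^*$ and a nonempty subset $E\subset C$. Put $F:=\nabla f^*(C)$. For $v\in X$ and $\xi\in C$, let
$$\sigma(v):=\sup_{\theta\in C}\langle\theta,v\rangle,\qquad \delta_\xi(v):=\sigma(v)-\langle\xi,v\rangle,\qquad d(\xi):=\operatorname{dist}(\xi,X^*\setminus C).$$
Since $C$ contains the closed ball of radius $d(\xi)$ about $\xi$,
$$d(\xi)\|v\|\le\delta_\xi(v).\tag{1}$$
For $\xi=\nabla f(p)\in C$, the decrease of the distance to $p$ in a step from $x$ to $y$ is
$$\Delta_\xi(x,y):=D_f(x,p)-D_f(y,p)=D_f(x,y)+\langle\nabla f(y)-\xi,x-y\rangle .\tag{2}$$

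We call $(x,y)$ a *descent step* if $\Delta_\xi(x,y)\ge0$ for all $\xi\in C$. This means that $\sigma(x-y)\le f(x)-f(y)$, and the step is called *strict* if this inequality is strict. Every descent step satisfies
$$\delta_\xi(x-y)\le\Delta_\xi(x,y),\qquad \xi\in C.\tag{3}$$
A step is *firm* if $\sigma(x-y)\le\langle\nabla f(y),x-y\rangle$ or, equivalently, if
$$D_f(x,y)\le\Delta_\xi(x,y),\qquad\xi\in C.\tag{4}$$
A firm step with $x\ne y$ is a strict descent step.

**Definition 2.1** (Common modulus, *cf.* [1, 12])**.** A family $\mathcal T$ of self-mappings of a nonempty, closed and convex set $K\subset X$ is *equi-R-BSNE on $E$* if the following two conditions hold.

- The pair $(x,Tx)$ is a descent step for all $T\in\mathcal T$ and $x\in K$.
- For all $T_n\in\mathcal T$ and all bounded sequences $\{x_n\}\subset K$ and $\{\xi_n\}\subset E$,
$$\Delta_{\xi_n}(x_n,T_nx_n)\to0\quad\Longrightarrow\quad D_f(x_n,T_nx_n)\to0 .$$

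An operator $T$ is right Bregman strongly nonexpansive (R-BSNE) with respect to $F$, in the sense of [10], exactly when $\{T\}$ is equi-R-BSNE on each singleton $E\subset C$. It is *properly* R-BSNE if, in addition, $F=\operatorname{Fix}(T)$. It is *fully* R-BSNE if, moreover, $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $x\in F$.

**Definition 2.2** (Generated family)**.** We denote by $\mathcal T^{\#}$ the smallest family of self-mappings of $K$ which contains $\mathcal T$ and is closed under compositions, convex combinations and pointwise weak limits.

**Remark 2.3** (Invariance)**.** The self-mappings which leave a given closed convex set invariant are closed under these three operations. Hence every closed convex set invariant under $\mathcal T$ is invariant under $\mathcal T^\#$. In particular, if $\Psi$ is continuous and convex, and $\Psi\circ T\le\Psi$ for all $T\in\mathcal T$, then $\Psi\circ S\le\Psi$ for all $S\in\mathcal T^\#$. Taking $\Psi=D_f(\cdot,p)$, $p\in F$, shows that the descent property passes to $\mathcal T^\#$. ◊

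Let $\mathcal F$ be the family of all $T:X\to X$ such that every step $(x,Tx)$ is firm. These are the right quasi-Bregman firmly nonexpansive operators with respect to $F$. By (4), $\mathcal F$ is equi-R-BSNE on $C$.

For a monotone mapping $A:X^*\to2^X$, the *conjugate resolvent* $J_A:=(I+A\circ\nabla f)^{-1}$ is single-valued on its domain. This domain is $X$ if and only if $A$ is maximal (see [9], or [10, Propositions 8.2 and 8.4], applied to $f^*$). If $A$ is maximal and $C\subset A^{-1}(0)$, then $J_A\in\mathcal F$. In this case $J_A$ is also continuous, since it is bounded on bounded sets and monotonicity gives
$$D_f(J_Ax,J_Ay)\le\|\nabla f(J_Ax)-\nabla f(J_Ay)\|\,\|x-y\| .$$

When $A$ is the normal cone mapping of a closed convex set $H\supset C$, the operator $R_H:=J_A$ is the right Bregman projection onto $\nabla f^*(H)$. If $H$ is a half-space containing $C$, we call $R_H$ a *half-space projection*. Every firm step $(x,y)$ with $x\neq y$ is made by a half-space projection, namely the one with $H=\{\theta:\langle\theta-\nabla f(y),x-y\rangle\le0\}$.

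We write $Q_Tx$ for the weak limit of $\{T^nx\}$ when it exists. Finally, $\mathcal R$ denotes the family of those $J_A$ for which $A$ is maximal monotone, $A^{-1}(0)=C$, and every Picard sequence is eventually constant.

**Definition 2.4** (Two geometric conditions)**.** A sequence of unit vectors $\{u_n\}\subset X$ is *almost normal* at $\{\xi_n\}\subset C$ if $\delta_{\xi_n}(u_n)\to0$.

(i) The set $C$ is *smooth on $E$* if, whenever $\{u_n\}$ and $\{w_n\}$ are almost normal at the same bounded sequence in $E$,
$$\min\{\|u_n-w_n\|,\|u_n+w_n\|\}\to0 .$$

(ii) The set $C$ is *alternatively convex or smooth* (acs) *on $E$* if, for all bounded $\{\xi_n\}\subset E$ and $\{\eta_n\}\subset C$, and every $\{w_n\}$ almost normal at $\{\xi_n\}$,
$$d\Big(\frac{\xi_n+\eta_n}2\Big)\to0\quad\Longrightarrow\quad\langle\xi_n-\eta_n,w_n\rangle\to0 .$$

When $E=\{\xi\}$, we say *at $\xi$*.

**Remark 2.5** (Unit balls)**.** Let $C$ be the unit ball of an equivalent norm $|\cdot|$ on $X^*$. By Šmulian's criterion, $C$ is smooth at a boundary point exactly when $|\cdot|$ is Fréchet differentiable there. It is smooth on $C$ exactly when $|\cdot|$ is uniformly smooth.

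After normalization, condition (ii) with $E=C$ says that $|\xi_n+\eta_n|\to2$ and $\langle\xi_n,w_n\rangle\to1$ imply $\langle\eta_n,w_n\rangle\to1$ for sequences in the unit spheres of $|\cdot|$ and its dual norm. This is the uniform acs property of Kadets, Shvidkoy, Sirotkin and Werner [8]. Uniformly convex norms and uniformly smooth norms both have it. ◊

## 3 Orbits along which the Bregman distance is almost constant

We first show what must happen if a point is moved far while its distance to a point of $F$ hardly decreases.

**Lemma 3.1** (A tangent normal and a transversal normal)**.** *Let $\mathcal T$ be equi-R-BSNE on $E$, let $S_n\in\mathcal T^\#$, and let $\{x_n\}\subset K$ and $\{\xi_n\}\subset E$ be bounded. Put $z_n=S_nx_n$ and $\zeta_n=\nabla f(z_n)$. Suppose that*
$$\Delta_{\xi_n}(x_n,z_n)\to0\qquad\text{and}\qquad\|x_n-z_n\|\ge\varepsilon>0 .$$
*Then $\{\zeta_n\}$ is bounded, and there are sequences $\{u_n\}$ and $\{w_n\}$, both almost normal at $\{\xi_n\}$, such that*
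$$\langle\xi_n-\zeta_n,u_n\rangle\to0,\qquad \liminf_{n\to\infty}\langle\xi_n-\zeta_n,w_n\rangle>0.\tag{5}$$

*Proof.* By Remark 2.3, each $(x_n,z_n)$ is a descent step, so $\{z_n\}$ and $\{\zeta_n\}$ are bounded. By (2) and (3), the vectors $w_n=(x_n-z_n)/\|x_n-z_n\|$ have the required properties.

Suppose that $\{u_n\}$ does not exist. After passing to a subsequence, there is $m>0$ such that
$$\max\{\delta_{\xi_n}(v),|\langle\zeta_n-\xi_n,v\rangle|\}\ge2m\|v\|\qquad\text{for all }v\in X\text{ and all }n.\tag{6}$$
Choose $r\in(0,\varepsilon)$ such that $\|y-z_n\|\le2r$ implies $\|\nabla f(y)-\zeta_n\|\le m$ for all $n$. Next choose $\rho\in(0,1)$, independent of $n$, with the following two properties.

(a) If $D_f(y,z_n)<\rho$, then $\|y-z_n\|<r$.

(b) If $T\in\mathcal T$, $y\in K$, $\|Ty-z_n\|<r$ and $\|y-Ty\|\ge r$, then $\Delta_{\xi_n}(y,Ty)\ge\rho$.

Property (b) can be arranged by Definition 2.1, since the points $y$ with $\|Ty-z_n\|<r$ and $\Delta_{\xi_n}(y,Ty)\le1$ lie in one bounded set.

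Let $p_n=\nabla f^*(\xi_n)$ and define
$$\Psi_n(y):=D_f(y,p_n)+\max\{0,\rho-D_f(y,z_n)\}.\tag{7}$$
The difference $D_f(\cdot,p_n)-D_f(\cdot,z_n)$ is affine. Thus $\Psi_n$ is the maximum of a continuous convex function and a continuous affine one.

We claim that $\Psi_n(Ty)\le\Psi_n(y)$ for all $T\in\mathcal T$ and $y\in K$. Put $v=y-Ty$ and $g=\Delta_{\xi_n}(y,Ty)\ge0$. We must show that the second term in (7) increases by at most $g$. This is clear if $D_f(Ty,z_n)\ge\rho$, so by (a) we may assume that $\|Ty-z_n\|<r$.

If $\|v\|\ge r$, then the claim follows from (b), because that term takes values in $[0,\rho]$. If $\|v\|<r$, then the segment $[y,Ty]$ lies within $2r$ of $z_n$. Hence
$$e:=D_f(y,z_n)-D_f(Ty,z_n)\qquad\text{satisfies}\qquad|e|\le m\|v\| .$$
We have $g\ge\delta_{\xi_n}(v)$ by (3), and also $g=|e+\langle\zeta_n-\xi_n,v\rangle|$. Either alternative in (6) therefore gives $g\ge m\|v\|\ge|e|$. This proves the claim.

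Remark 2.3 now yields $\Psi_n(z_n)\le\Psi_n(x_n)$. Since $D_f(x_n,z_n)\ge\rho$ by (a), this says that $\Delta_{\xi_n}(x_n,z_n)\ge\rho$, a contradiction. □

For the converse we follow a level curve of the Bregman distance in small steps. Turning a vector by many small projections is a familiar device in Hilbert space; see, for instance, [7]. Here the steps are chosen to depend on the gradient through an affine mapping with a skew linear part. This allows a single resolvent to make all of them, whatever $f$ is.

**Lemma 3.2** (Slowly turning orbits)**.** *Let $z,u,w\in X$ and $\zeta=\nabla f(z)$. Suppose that*
$$\sigma(u)=\langle\zeta,u\rangle,\qquad 0<\beta:=\sigma(w)-\langle\zeta,w\rangle<\infty,$$
*and that, for all $y$ in $\Pi:=z+[0,1]u+[0,1]w$,*
$$|\langle\nabla f(y)-\zeta,u\rangle|\le\beta/4,\qquad|\langle\nabla f(y)-\zeta,w\rangle|\le\beta/4 .\tag{8}$$
*Then, for every $N\ge1$, there is a point $x=z+\lambda u+\mu w$, with $\frac38\le\lambda\le\frac58$ and $0\le\mu\le\frac18$, for which the following statements hold.*

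(i) *There are $N$ consecutive firm steps leading from $x$ to $z$. If $\|u\|=\|w\|=r$, their lengths lie in $(0,r/N]$.*

(ii) *$\Delta_\xi(x,z)\le\beta/N+\delta_\xi(u)+\delta_\xi(w)$ for all $\xi\in C$.*

(iii) *There are $J_t\in\mathcal R$, $t>0$, such that $J_t^Nx\to z$ as $t\to0$. If $z\in F$, then also $Q_{J_t}x\to z$.*

*Proof.* Let $\tau=1/(2\beta N)$ and $y_0=z$. Define recursively
$$\alpha_k=\langle\nabla f(y_k),u\rangle-\sigma(u),\qquad\beta_k=\sigma(w)-\langle\nabla f(y_k),w\rangle,$$
$$v_k=\tau(\beta_ku+\alpha_kw),\qquad y_{k+1}=y_k+v_k .$$
We show by induction that, for $0\le k\le N$,
$$y_k\in\Pi,\qquad0\le\alpha_k\le\beta/4,\qquad3\beta/4\le\beta_k\le5\beta/4.\tag{9}$$
This is clear for $k=0$. If it holds up to some $k<N$, then $y_{k+1}=z+\sum_{j\le k}v_j\in\Pi$. So (8) gives all of (9) for $k+1$ except the sign of $\alpha_{k+1}$. That sign follows from
$$0\le D_f(y_{k+1},y_k)\le\langle\nabla f(y_{k+1})-\nabla f(y_k),v_k\rangle=\tau\beta_k\beta_{k+1}\Big(\frac{\alpha_{k+1}}{\beta_{k+1}}-\frac{\alpha_k}{\beta_k}\Big).\tag{10}$$
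Set $x=y_N$. The bounds on $\lambda$, $\mu$ and the lengths of the steps follow from (9).

(i) Since $\alpha_k,\beta_k\ge0$ and $\sigma$ is sublinear,
$$\langle\nabla f(y_k),v_k\rangle=\tau\big(\beta_k\sigma(u)+\alpha_k\sigma(w)\big)\ge\sigma(v_k).\tag{11}$$
Thus each step $(y_{k+1},y_k)$ is firm.

(ii) The ratios $\alpha_k/\beta_k$ are nondecreasing and lie in $[0,1/3]$. Hence (10) gives $\sum_{k<N}D_f(y_{k+1},y_k)\le\tau(5\beta/4)^2/3\le\beta/N$. By (2) and (11),
$$\Delta_\xi(x,z)=\sum_{k<N}D_f(y_{k+1},y_k)+\lambda\delta_\xi(u)+\mu\delta_\xi(w),$$
and (ii) follows.

(iii) For $j,k<N$ we have
$$\langle\nabla f(y_k)-\nabla f(y_j),v_k-v_j\rangle=\tau\big[(\beta_k-\beta_j)(\alpha_k-\alpha_j)-(\alpha_k-\alpha_j)(\beta_k-\beta_j)\big]=0 .$$
Together with (11), this shows that $(C\times\{0\})\cup\{(\nabla f(y_k),v_k):k<N\}$ is monotone. Let $A_0$ be a maximal monotone extension of this set, and put
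$$A_t:=A_0+t\,\partial\operatorname{dist}(\cdot,C),\qquad J_t:=J_{A_t},\qquad t\ge0 .$$
Each $A_t$ is maximal monotone by Rockafellar's sum theorem [15], since the second summand is maximal monotone with full domain. Moreover, $C\subset A_t^{-1}(0)$ and $J_0^Nx=z$.

For $t>0$ the added term forces finite termination, as in [6]. Indeed, if $\theta\notin C$ and $v\in A_t\theta$, then $\langle\theta-\theta',v\rangle\ge t\operatorname{dist}(\theta,C)$ for all $\theta'\in C$, so $\|v\|\ge t$. Hence $A_t^{-1}(0)=C$, and $J_ty\in F$ whenever $\|y-J_ty\|<t$. By (4), the steps of each Picard sequence of $J_t$ tend to zero. Therefore $J_t\in\mathcal R$.

For each $y$ we have $J_ty=J_0(y-th)$ for some $h$ with $\|h\|\le1$. The continuity of $J_0$ now gives $J_t^Nx\to z$. Finally, if $z\in F$, then $D_f(Q_{J_t}x,z)\le D_f(J_t^Nx,z)\to0$. □

**Corollary 3.3** (Long displacement at a small cost)**.** *Let $\{\xi_n\}\subset E$ and $\{\zeta_n\}\subset X^*$ be bounded, and let $\{u_n\}$ and $\{w_n\}$ be almost normal at $\{\xi_n\}$. Suppose that*
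$$\sigma(u_n)=\langle\zeta_n,u_n\rangle\quad\text{for all }n,\qquad\liminf_{n\to\infty}\langle\xi_n-\zeta_n,w_n\rangle>0.\tag{12}$$
*Then there are $\varepsilon,M>0$ with the following property. For every $N$ there are an index $n$ and a point $x$ such that $z=\nabla f^*(\zeta_n)$ satisfies*
$$\|x\|\le M,\qquad\|x-z\|\ge\varepsilon,\qquad\Delta_{\xi_n}(x,z)\le M/N .$$
*Moreover, $z$ is reached from $x$ by $N$ firm steps with lengths in $(0,M/N]$, and Lemma 3.2(iii) holds.*

*Proof.* For large $n$, the numbers
$$\sigma(w_n)-\langle\zeta_n,w_n\rangle=\delta_{\xi_n}(w_n)+\langle\xi_n-\zeta_n,w_n\rangle$$
lie in a fixed interval $[c,c']\subset(0,\infty)$. Choose $r>0$ such that $\|y-\nabla f^*(\zeta_n)\|\le2r$ implies $\|\nabla f(y)-\zeta_n\|\le c/4$ for all $n$. Lemma 3.2 applies with $u=ru_n$ and $w=rw_n$. It gives $r/4\le\|x-z\|\le r$ and
$$\Delta_{\xi_n}(x,z)\le r\big(c'/N+\delta_{\xi_n}(u_n)+\delta_{\xi_n}(w_n)\big).$$
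Given $N$, take $n$ so large that $\delta_{\xi_n}(u_n)+\delta_{\xi_n}(w_n)\le1/N$. □

## 4 Compositions and convex combinations of arbitrary length

We can now decide when the closure results of [10, Sections 4 and 5] hold uniformly.

**Theorem 4.1** (Moduli independent of the number of operators)**.** *The following statements are equivalent.*

(i) *$C$ is smooth on $E$.*

(ii) *Whenever $\mathcal T$ is equi-R-BSNE on $E$, so is $\mathcal T^\#$.*

(iii) *The finite compositions of half-space projections are equi-R-BSNE on $E$.*

(iv) *The family $\{J^N:J\in\mathcal R,\ N\ge1\}$ is equi-R-BSNE on $E$.*

*If they fail, then there are $\varepsilon,M>0$ such that, for every $N$, some $x\in X$ and $\xi\in E$ of norm at most $M$ and some operator $S$ satisfy*
$$\|x-Sx\|\ge\varepsilon,\qquad\Delta_\xi(x,Sx)\le M/N.\tag{13}$$
*Here $S$ may be chosen to be a composition of $N$ half-space projections. It may also be chosen of the form $J^N$ with $J\in\mathcal R$.*

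*Proof.* If (ii) fails, then Lemma 3.1 applies along a subsequence. Since $\{\xi_n-\zeta_n\}$ is bounded, (5) is incompatible with $\min\{\|u_n-w_n\|,\|u_n+w_n\|\}\to0$. Thus (i) implies (ii). Applying (ii) to $\mathcal F$ gives (iii) and (iv).

Now suppose that (i) fails. Then there are $c>0$, a bounded sequence $\{\xi_n\}\subset E$, and sequences $\{u_n\}$ and $\{w_n\}$ almost normal at it, such that $\|u_n\pm w_n\|\ge2c$. We may assume that $\sigma(u_n)$ is finite for all $n$.

For real $t$ we have $|1-|t||\le\|w_n-tu_n\|$, and therefore $2c\le2\|w_n-tu_n\|$. By the Hahn–Banach theorem, there is $\theta_n\in X^*$ with
$$\|\theta_n\|\le1/c,\qquad\langle\theta_n,u_n\rangle=0,\qquad\langle\theta_n,w_n\rangle=1 .$$
Choose $u_n^*\in X^*$ with $\|u_n^*\|=\langle u_n^*,u_n\rangle=1$, and set
$$\zeta_n:=\xi_n-\theta_n+\delta_{\xi_n}(u_n)u_n^* .$$
Then $\langle\zeta_n,u_n\rangle=\sigma(u_n)$ and $\langle\xi_n-\zeta_n,w_n\rangle\to1$, so Corollary 3.3 applies. After adjusting the constants, it gives (13) for both kinds of $S$. In particular, (iii) and (iv) fail. □

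**Remark 4.2.** The order $1/N$ in (13) cannot be improved in general. If $f=\frac12\|\cdot\|^2$ on a Hilbert space and $S$ is a composition of $N$ members of $\mathcal F$, then (4) and the Cauchy–Schwarz inequality give $\Delta_\xi(x,Sx)\ge\|x-Sx\|^2/(2N)$.

At an interior point of $C$ there are no almost normal sequences. There (ii) follows directly from (1) and (3), which is Moreau's argument [11]. The content of the theorem concerns boundary points. ◊

## 5 Limits of iterations

The limit operators of an iterative method can have a common modulus even when its finite stages do not.

**Theorem 5.1** (Limit operators)**.** *The following statements are equivalent.*

(i) *$C$ is acs on $E$.*

(ii) *Whenever $\mathcal T$ is equi-R-BSNE on $E$, so is the family of those members of $\mathcal T^\#$ which take their values in $F$.*

(iii) *The family $\{Q_J:J\in\mathcal R\}$ is equi-R-BSNE on $E$.*

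*Proof.* If (ii) fails, then Lemma 3.1 applies along a subsequence, now with $\zeta_n\in C$. By (1) and (5),
$$d\Big(\frac{\xi_n+\zeta_n}2\Big)\le\delta_{\xi_n}(u_n)+\frac12\langle\xi_n-\zeta_n,u_n\rangle\to0,$$
whereas $\langle\xi_n-\zeta_n,w_n\rangle\not\to0$. Thus (i) implies (ii). Applying (ii) to $\mathcal F$ gives (iii).

Suppose that (i) fails for sequences $\{\xi_n\}$, $\{\eta_n\}$ and $\{w_n\}$. Since $\langle\xi_n-\eta_n,w_n\rangle\ge-\delta_{\xi_n}(w_n)$, we may assume that $\langle\xi_n-\eta_n,w_n\rangle\ge c>0$.

Put $\theta_n=(\xi_n+\eta_n)/2$. Choose $\theta_n'\notin C$ with $\|\theta_n'-\theta_n\|\to0$, and let $\zeta_n$ be a point of $C$ nearest to $\theta_n'$. Then $\|\zeta_n-\theta_n\|\to0$. Separating $C$ from the open ball about $\theta_n'$ of radius $\|\theta_n'-\zeta_n\|$, we obtain a unit vector $u_n\in X$ with $\sigma(u_n)=\langle\zeta_n,u_n\rangle$. Now
$$0\le\delta_{\xi_n}(u_n)\le\delta_{\xi_n}(u_n)+\delta_{\eta_n}(u_n)=2\langle\zeta_n-\theta_n,u_n\rangle\to0,$$
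and $\liminf_n\langle\xi_n-\zeta_n,w_n\rangle\ge c/2$.

Hence Corollary 3.3 applies, and its points $z$ belong to $F$. By Lemma 3.2(iii), each such $z$ is a limit of points $Q_Jx$ with $J\in\mathcal R$. Letting $N\to\infty$ shows that (iii) fails. □

The next result describes the condition in more familiar terms.

**Proposition 5.2** (Sets which are acs at every point)**.**

(i) *If $C$ has empty interior, then it is acs at every point if and only if it is affine.*

(ii) *If $\dim X<\infty$, then $C$ is acs at every point if and only if its intersections with any two supporting hyperplanes are equal or disjoint. In particular, the only polyhedra with this property are affine subspaces, half-spaces and slabs.*

*Proof.* (i) If $C$ is affine, then every $w$ with $\sigma(w)<\infty$ is constant on $C$, so $C$ is acs. Otherwise some line through two points of $C$ contains a point $\theta\notin C$. Let $\xi\in C$ be nearest to $\theta$. Separation gives a unit vector $w$ with $\sigma(w)=\langle\xi,w\rangle<\langle\theta,w\rangle$. Then $w$ is not constant on $C$. Since $d\equiv0$, the condition fails at $\xi$.

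(ii) By compactness and the lower semicontinuity of $\sigma$, it suffices to test Definition 2.4(ii) on constant sequences. The midpoint of $\xi,\eta\in C$ is a boundary point exactly when some supporting hyperplane contains both points. The condition says that in this case every supporting hyperplane at $\xi$ contains $\eta$, which gives the first assertion.

In a full-dimensional polyhedron whose facets are pairwise disjoint, each facet has empty relative boundary and is therefore a hyperplane. Together with (i), this gives the second assertion. □

We turn to individual operators, for which no common modulus is required. The operators constructed in the next lemma need not be continuous.

**Lemma 5.3** (Assembling one operator)**.** *Let $\xi\in C$. For each $n$, let $\Gamma_n$ be a finite chain of strict descent steps from $x_n$ to $z_n\in F$. Suppose that $\{x_n\}$ is bounded, the largest step of $\Gamma_n$ tends to zero in norm, $\Delta_\xi(x_n,z_n)\to0$, and $\inf_n\|x_n-z_n\|>0$.*

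*Then there is a properly R-BSNE operator $T:X\to X$ with $\operatorname{Fix}(T)=F$ whose Picard sequences are eventually constant and for which $Q_T$ is not properly R-BSNE. Outside $\bigcup_n\Gamma_n\setminus F$, it coincides with $R_C$.*

*Proof.* The points of each chain are distinct, and only the last one lies in $F$, since no strict descent step starts in $F$. Pass inductively to a subsequence such that the steps of $\Gamma_n$ have length at most $1/(n(m_n+1))$, where $m_n$ is the total number of points in the earlier chains.

Delete from $\Gamma_n$ every nonfinal point which occurs in an earlier chain. The remaining points form a chain of strict descent steps of length at most $1/n$. It starts at a point $x_n'$ with $\|x_n'-x_n\|\le1/n$. Let $T$ send each nonfinal point of these chains to its successor, and let $T=R_C$ elsewhere. Then $\operatorname{Fix}(T)=F$ and every Picard sequence is eventually constant.

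Fix $\xi'\in C$, and let $\{y_k\}$ be bounded with $\Delta_{\xi'}(y_k,Ty_k)\to0$. For the terms at which $T$ was defined by $R_C$, inequality (4) applies. For the other terms, the index of the chain containing $y_k$ tends to infinity, because each chain has finitely many steps and all are strict. Hence $\|y_k-Ty_k\|\to0$, and $T$ is properly R-BSNE.

Finally, $Q_Tx_n'=z_n$ and $0\le\Delta_\xi(x_n',z_n)\le\Delta_\xi(x_n,z_n)\to0$, while $\|x_n'-z_n\|\not\to0$. □

**Theorem 5.4** (Picard limits of properly R-BSNE operators)**.** *The following statements are equivalent.*

(i) *$C$ is acs at each of its points.*

(ii) *If $T:X\to X$ is properly R-BSNE, $\operatorname{Fix}(T)=F$, and each Picard sequence of $T$ converges weakly to a point of $F$, then $Q_T$ is properly R-BSNE.*

*Proof.* Under (i), apply Theorem 5.1 to $\mathcal T=\{T\}$ and to each singleton $E$. If $C$ is not acs at $\xi$, then the proof of Theorem 5.1 shows that Corollary 3.3 applies with $\xi_n=\xi$ and $\zeta_n\in C$. The chains it provides satisfy the hypotheses of Lemma 5.3. □

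For a fully R-BSNE operator with a fixed point, $Q_T$ exists and takes its values in $\operatorname{Fix}(T)$ by [10, Corollary 7.6]. For this smaller class, condition (i) remains sufficient. The next result shows that it is not necessary, but that it cannot simply be dropped in any infinite-dimensional space.

**Theorem 5.5** (Picard limits of fully R-BSNE operators)**.** *The operator $Q_T$ is properly R-BSNE for every fully R-BSNE $T:X\to X$ with a fixed point if and only if $\dim X<\infty$.*

*Proof.* Let $\dim X<\infty$, let $\xi\in\nabla f(\operatorname{Fix}(T))$, and let $\{x_n\}$ be bounded with $\Delta_\xi(x_n,Q_Tx_n)\to0$. Then also $\Delta_\xi(x_n,Tx_n)\to0$, so $\|x_n-Tx_n\|\to0$. Every subsequence of $\{x_n\}$ therefore has a further subsequence converging to a fixed point $x$. Along it, $D_f(Q_Tx_n,x)\le D_f(x_n,x)\to0$. Hence $\|x_n-Q_Tx_n\|\to0$.

Now let $\dim X=\infty$. Subtracting an affine function from $f$, we may assume that $f(0)=0$ and $\nabla f(0)=0$. Fix $q\neq0$ and put
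$$\eta=\nabla f(q),\qquad C=[0,\eta],\qquad\varphi(t)=\nabla f^*(t\eta),\quad0\le t\le1 .$$
The mapping $\nabla f^*$ is continuous, since $D_f(x,y)\le\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|$. Hence $F=\varphi([0,1])$ is compact. The function $\langle\eta,\varphi(t)\rangle$ is nondecreasing, and so
$$f(q)-f(\varphi(t))\ge t\langle\eta,q-\varphi(t)\rangle\ge0 .$$

Choose a weakly null sequence of unit vectors $u_n\in\ker\eta$. The function $h\mapsto f(\varphi(t)+hu_n)$ is strictly convex and has derivative zero at $0$. So there is a unique $h_n(t)\ge0$ such that
$$\gamma_n(t):=\varphi(t)+h_n(t)u_n\qquad\text{satisfies}\qquad f(\gamma_n(t))=f(q)+\frac{1-t}n .$$
The functions $h_n$ are uniformly bounded, and they are continuous by uniqueness. Also $\gamma_n(1)=q$.

For $t<t'$ we have $\sigma(\gamma_n(t)-\gamma_n(t'))=0<(t'-t)/n$, so $(\gamma_n(t),\gamma_n(t'))$ is a strict descent step. Furthermore,
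$$\Delta_0(\gamma_n(0),q)=1/n,\qquad\langle\eta,q-\gamma_n(0)\rangle=\langle\eta,q\rangle>0 .$$
Lemma 5.3 therefore applies to sufficiently fine partitions of the curves $\gamma_n$.

It remains to check that the resulting $T$ is fully R-BSNE. Let $y_k\rightharpoonup y$ and $\|y_k-Ty_k\|\to0$. If $Ty_k\in F$ infinitely often, then $y\in F$ by compactness. Otherwise $y_k=\gamma_{n_k}(t_k)$ for large $k$, and $n_k\to\infty$ because each chain is finite and has nonzero steps. Since $u_{n_k}\rightharpoonup0$, again $y\in F$. □

**Example 5.6** (A single resolvent)**.** Let $1<r<\infty$ and $f=\|\cdot\|_r^r/r$. The positive quadrant of the plane is not acs at $0$. By Theorem 5.1, there are planar resolvents $J_n=J_{A_n}\in\mathcal R$ and bounded points $x_n$ such that
$$\Delta_0(x_n,Q_{J_n}x_n)\to0,\qquad\inf_n\|x_n-Q_{J_n}x_n\|>0 .$$
Let $J$ act on the $n$-th pair of coordinates of $\ell_r$ by $J_n$. Since $\|J_ny\|_r\le\|y\|_r$, it maps $\ell_r$ into itself. It is the conjugate resolvent of the direct sum of the $A_n$, which is therefore maximal monotone.

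The fixed point set of $J$ is the positive cone, and $J$ is fully R-BSNE because each $J_n$ is continuous. Its iterates converge in norm, by dominated convergence. Placing $x_n$ in the $n$-th pair of coordinates shows that $Q_J$ is not properly R-BSNE. For $r=2$, the operator $J$ is firmly nonexpansive in the usual sense. ◊

## 6 Sharp moduli

In this section $C\ne X^*$, and $\xi=\nabla f(p)\in C$ is fixed. For the family $\mathcal F$, the function (7) yields an explicit inequality.

**Proposition 6.1** (A substitute for the projection inequality)**.** *Let $S\in\mathcal F^\#$ and suppose that $q=Sx\in F$. Put*
$$\eta=\nabla f(q),\qquad d_0=d\Big(\frac{\xi+\eta}2\Big),\qquad\rho=\inf\{D_f(y,q):\|\nabla f(y)-\eta\|>d_0\}.$$
*Then*
$$\Delta_\xi(x,q)\ge\min\{D_f(x,q),\rho\}.\tag{14}$$
*In particular, for $f=\frac12\|\cdot\|^2$ on a Hilbert space,*
$$\|x-p\|^2-\|q-p\|^2\ge\min\Big\{\|x-q\|^2,\ \operatorname{dist}\Big(\frac{p+q}2,X\setminus F\Big)^2\Big\}.$$

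*Proof.* Let $\Psi=D_f(\cdot,p)+\max\{0,\rho-D_f(\cdot,q)\}$, and let $(y,y')$ be a firm step with $v=y-y'$. If $D_f(y',q)\ge\rho$, then clearly $\Psi(y')\le\Psi(y)$.

Otherwise $\|\nabla f(y')-\eta\|\le d_0$, and (1) gives
$$\langle\eta,v\rangle+d_0\|v\|\ge\langle\nabla f(y'),v\rangle\ge\sigma(v)\ge\Big\langle\frac{\xi+\eta}2,v\Big\rangle+d_0\|v\| .$$
Thus $\langle\eta-\xi,v\rangle\ge0$. So the affine function $D_f(\cdot,p)-D_f(\cdot,q)$ does not increase in this step, and again $\Psi(y')\le\Psi(y)$. Remark 2.3 gives $\Psi(q)\le\Psi(x)$, which is (14). □

We write $U\gtrsim V$ if $U\ge cV$ for a constant $c>0$ which may depend on $f$, $C$, $p$ and the bounded set under consideration, but not on the operator.

**Theorem 6.2** (Optimal exponents)**.** *Let $a,b\ge2$ and $1<s\le2$. Suppose that, on each bounded set,*
$$\|x-y\|^s\gtrsim D_f(x,y)\gtrsim\|x-y\|^a .$$
*Let $S$ range over $\mathcal F^\#$ and let $x$ range over a bounded set.*

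(i) *If there is a unit vector $\nu$ such that $\delta_\xi(u)\gtrsim\|u-\nu\|^b$ for all unit vectors $u$, then*
$$\Delta_\xi(x,Sx)\gtrsim\|x-Sx\|^{1+(a-1)b}.$$

(ii) *If $d\big(\frac{\xi+\eta}2\big)\gtrsim\|\xi-\eta\|^b$ for all $\eta\in C$, then*
$$\Delta_\xi(x,Sx)\gtrsim\|x-Sx\|^{(a-1)bs/(s-1)}\qquad\text{whenever }Sx\in F .$$

*For every choice of $a$, $b$ and $s$, neither exponent can be lowered in general, even for finite compositions of half-space projections in $\mathbb R^2$.*

*Proof.* (i) Let $\Omega$ consist of the endpoints of all finite chains $x=y_0,\dots,y_k$ such that every $(x,y_j)$ is a descent step and
$$D_f(y_j,y_{j+1})\le\Delta_\xi(y_j,y_{j+1}),\qquad 0\le j<k.\tag{15}$$
The set $\Omega$ contains $x$ and is invariant under $\mathcal F$.

It is also convex. Indeed, let $m$ lie between two of its points. Then $(x,m)$ is a descent step, and one of the two points, say $y$, satisfies $\langle\nabla f(m)-\xi,y-m\rangle\ge0$. By (2), the chain ending at $y$ can be extended to $m$.

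The closure $\overline\Omega$ is invariant under half-space projections, since they are continuous. Every nontrivial firm step is made by such a projection, so $\overline\Omega$ is invariant under $\mathcal F$. By Remark 2.3, $Sx\in\overline\Omega$. It thus suffices to estimate $g=\Delta_\xi(x,z)$ for $z\in\Omega$ with $\varepsilon=\|x-z\|>0$.

All points of a chain ending at $z$ lie in a fixed bounded set. If one of its steps is longer than $\varepsilon/3$, then $g\gtrsim\varepsilon^a$ by (15). Otherwise the chain contains a point $y$ with $\|x-y\|=\lambda\varepsilon$, where $\frac13\le\lambda\le\frac23$, and $\Delta_\xi(x,y)\le g$.

By (3) and the hypothesis, the directions of both $x-y$ and $x-z$ are within $O((g/\varepsilon)^{1/b})$ of $\nu$. Hence $m=(1-\lambda)x+\lambda z$ satisfies $\varepsilon(g/\varepsilon)^{1/b}\gtrsim\|y-m\|$. Since $D_f(\cdot,p)$ is Lipschitz on bounded sets,
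$$g+\varepsilon(g/\varepsilon)^{1/b}\gtrsim\Delta_\xi(x,m)=\lambda g+(1-\lambda)D_f(x,m)+\lambda D_f(z,m)\gtrsim\varepsilon^a .$$
In all cases $g\gtrsim\min\{\varepsilon^a,\varepsilon^{1+(a-1)b}\}$. As $\varepsilon$ is bounded, (i) follows.

(ii) We use the notation of Proposition 6.1, with $g=\Delta_\xi(x,q)$ and $\varepsilon=\|x-q\|$. The points $q$ and the numbers $d_0$ are bounded.

Suppose that $D_f(y,q)\le1$ and $\|\nabla f(y)-\eta\|>d_0$. For $0\le t\le1$, choose $h$ with $\|h\|=t$ and $\langle\nabla f(y)-\eta,h\rangle\ge d_0t$. For a fixed constant $L$, we have
$$0\le D_f(y-h,q)\le D_f(y,q)-d_0t+Lt^s .$$
Taking $t$ to be a small fixed multiple of $d_0^{1/(s-1)}$, we obtain
$$\rho\gtrsim d_0^{s/(s-1)}\gtrsim\|\xi-\eta\|^{bs/(s-1)} .$$
If $g\ge D_f(x,q)/2$, then $g\gtrsim\varepsilon^a$, which suffices. Otherwise (14) gives $g\ge\rho$, while (2) gives
$$\|\xi-\eta\|\,\varepsilon\ge D_f(x,q)-g\gtrsim\varepsilon^a .$$
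Combining these estimates proves (ii).

*Sharpness of* (i). In the Euclidean plane, let $b'=b/(b-1)$, $\xi=0$, and
$$f(x)=\frac{|x_1|^a}a+\frac{x_2^2}2,\qquad C=\Big\{\theta:\theta_1\le-\frac{|\theta_2|^{b'}}{b'}\Big\}.$$
Then $\sigma(v)=|v_2|^b/(bv_1^{b-1})$ for $v_1>0$, and $\sigma(v)=\infty$ for all other $v\ne0$. So the hypotheses hold with $\nu=(1,0)$.

For small $t>0$ and $L=2^{a+2}$, take
$$z=(0,1),\qquad u=(t,0),\qquad w=(t,-Lt^a)$$
in Lemma 3.2. Here $\beta\ge Lt^a$, and both left-hand sides in (8) are at most $2^{a-1}t^a+L^2t^{2a}\le\beta/4$. For large $N$, the lemma gives a point $x$ such that $\|x-z\|$ is of order $t$ and
$$\Delta_0(x,z)\le2\sigma(w)=O\big(t^{1+(a-1)b}\big).$$

*Sharpness of* (ii). Let $\xi=0$ and
$$f(x)=\frac{|x_1|^a}a+\frac{|x_2|^s}s,\qquad C=\{\theta:\theta_2\ge|\theta_1|^b,\ \theta_1\ge|\theta_2|^b\}\subset[0,1]^2 .$$
For $\eta\in C$, the point $\eta/2$ satisfies both defining inequalities with slack at least $\|\eta\|_\infty^b/4$. So the hypotheses hold.

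For small $t>0$, put $e=t^{a-1}$, $h=e^{b/(s-1)}$ and $q=(t,h)$. Then $\nabla f(q)=(e,e^b)\in C$, and $(be^{b-1},-1)$ is an outer normal to $C$ at this point. Consequently, the step to $q$ from
$$z:=q+h(be^{b-1},-1)=(t',0),\qquad t'=t+bhe^{b-1}=t+o(t),$$
is firm. It satisfies
$$\Delta_0(z,q)\le(t')^{a-1}(t'-t)=O(he^b)=O\big(t^{(a-1)bs/(s-1)}\big).$$

Apply Lemma 3.2 at $z$ with $u=(0,-\kappa(t')^{a/s})$ and $w=(-\kappa t',0)$, where $\kappa\in(0,1)$ is fixed. Then $\sigma(u)=\sigma(w)=0$ and $\beta=\kappa(t')^a$. The left-hand sides in (8) are at most $\kappa^s(t')^a$ and $(a-1)\kappa^2(t')^a$, respectively. So (8) holds if $\kappa$ is small. By convexity in the first coordinate, the resulting point $x$ satisfies
$$\frac{\beta}N\ge f(x)-f(z)\ge\Big(\frac{(3\kappa/8)^s}s-\kappa\mu\Big)(t')^a .$$
For large $N$, this bounds $\mu$ below by a positive constant independent of $t$. Since $x_1=(1-\kappa\mu)t'$, the distance $\|x-q\|$ is of order $t$. On the other hand, for $N$ large enough,
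$$\Delta_0(x,q)\le\beta/N+\Delta_0(z,q)=O\big(t^{(a-1)bs/(s-1)}\big).$$
The point $q\in F$ is reached from $x$ by $N+1$ firm steps, which completes the proof. □

**Remark 6.3.** Take $f=\frac12\|\cdot\|^2$ on a Hilbert space and $b=2$. A single projection has exponent $2$. The optimal exponent is $3$ for arbitrary compositions under the smoothness hypothesis (i), and $4$ for limit operators under the convexity hypothesis (ii). ◊

## 7 Left Bregman strongly nonexpansive operators

Now let $C$ be a nonempty, closed and convex subset of $X$, and let $\emptyset\ne E\subset C$. Definition 2.4 applies with the roles of $X$ and $X^*$ interchanged.

A family $\mathcal T$ of self-mappings of $X$ is *equi-L-BSNE on $E$* if $D_f(p,Tx)\le D_f(p,x)$ for all $p\in C$, $x\in X$ and $T\in\mathcal T$, and if
$$D_f(p_n,x_n)-D_f(p_n,T_nx_n)\to0\quad\Longrightarrow\quad D_f(T_nx_n,x_n)\to0$$
for all $T_n\in\mathcal T$ and all bounded $\{x_n\}\subset X$ and $\{p_n\}\subset E$. Let $\mathcal T^\flat$ be the family generated from $\mathcal T$ by compositions, pointwise norm limits, and the block operators $\nabla f^*\circ\sum_iw_i\nabla f\circ T_i$ of [10, Definition 6.7].

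**Corollary 7.1** (Left operators)**.**

(i) *The family $\mathcal T^\flat$ is equi-L-BSNE on $E$ for every such $\mathcal T$ if and only if $C$ is smooth on $E$.*

(ii) *The members of $\mathcal T^\flat$ with values in $C$ are equi-L-BSNE on $E$ for every such $\mathcal T$ if and only if $C$ is acs on $E$.*

*In both statements it suffices to test the family of resolvents $(\nabla f+A)^{-1}\circ\nabla f$ of maximal monotone mappings $A:X\to2^{X^*}$ with $A^{-1}(0)=C$.*

*Proof.* The inequality $D_f(x,y)\le\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|$ shows that $\nabla f^*$ is uniformly continuous on bounded sets. Together with the identity
$$D_{f^*}(\nabla f(y),\nabla f(x))=D_f(x,y),$$
this shows that $f^*$ satisfies the standing assumptions.

By the same identity, the conjugation $T\mapsto\nabla f\circ T\circ\nabla f^*$ of [9, 10] identifies equi-L-BSNE families for $f$ with equi-R-BSNE families for $f^*$, with the same sets $C$ and $E$. It preserves compositions and pointwise norm limits. It also turns block operators into convex combinations and resolvents into conjugate resolvents.

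Now apply Theorems 4.1 and 5.1 to $f^*$. The limits used to prove necessity are those of eventually constant sequences, so they are norm limits. □
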